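# On Simultaneous Sequential Prediction of All Functions of a Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal prediction schemes are normally built for a target and a loss that are fixed in advance, or for targets that are continuous. This paper asks whether one sequence of predictive distributions can serve every measurable target at once.

The first part of the paper shows that it can. We give explicit weights on the past observations, depending on neither the process nor the target, that reproduce in the Cesaro sense the conditional expectation of every integrable function of every ergodic process. Best responses to the resulting forecast are Cesaro optimal in all decision problems with compact action space and integrably dominated loss continuous in the action, and under all $p$'th power losses. Under a mild continuity condition, a family of non-stationary processes has one forecast for all bounded targets as soon as each target is predictable separately. Without the condition this is false.

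The second part determines the limits of these results. We classify the regular distances in which the conditional distribution of an ergodic process can be learned, and show that our forecast attains all of them. We then show that the backward problem of Cover and Ornstein has no such solution. Every estimate of the conditional distribution given the infinite past fails to converge almost surely on some compact set, for some ergodic process. A positive result is recovered for processes with conditional densities.

**Key words and phrases:** Sequential prediction, ergodic process, conditional distribution, setwise convergence, sweeping out.

## 1 Introduction

Let $\mathbf X=X_1,X_2,\ldots$ be a real-valued process observed one term at a time, and let $g$ be a Borel function, called the target. A prediction scheme is a measurable map $F$ from the set $\mathbb R^*$ of finite real sequences to $\mathbb R$. Its average $p$'th power loss on the target is

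$$L_n^g(F)=\frac1n\sum_{t=1}^n|g(X_t)-F(X^{t-1})|^p,$$

where $X^{t-1}=X_1,\ldots,X_{t-1}$. As in Nobel [27], $F$ is *Cesaro optimal* for $(\mathbf X,g)$ if $\liminf_n[L_n^g(F')-L_n^g(F)]\ge0$ with probability one (wp1) for every scheme $F'$. Nobel proved that optimal schemes exist and are essentially unique under moment conditions. For each $p>1$ he also constructed a scheme that is optimal for $g(x)=x$ and all ergodic processes with a moment of order greater than $p$. Here and below, ergodic means stationary and ergodic.

That scheme is steered by its own past losses, so it must be rebuilt whenever $g$ or $p$ changes. A forecaster who knows the law of $\mathbf X$ has no such difficulty. She announces the conditional distribution $P_t$ of $X_t$ given $X^{t-1}$, and every user derives an optimal prediction from it. Our question is whether this can be done without knowing the law. Write $Qg=\int g\,dQ$.

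**Definition:** A *forecasting scheme* is a measurable map $Q$ from $\mathbb R^*$ to the probability measures on $\mathbb R$. Put $Q_t=Q(X^{t-1})$. The scheme is *setwise optimal* for $\mathbf X$ if, for every bounded Borel function $g$,

$$\frac1n\sum_{t=1}^n|Q_tg-P_tg|\to0\quad\text{wp1}.\tag{1}$$

As in the ergodic theorem, the null set may depend on $g$. For i.i.d. processes the empirical distribution is setwise optimal. For dependent processes $P_t$ may be a point mass at a location never seen before, and a weak approximation of it need not give the right probability to a Borel set.

Universal prediction of ergodic processes begins with questions of Cover [9]. Ornstein [28] estimated $P(X_0=1\mid X_{-\infty}^{-1})$ consistently for binary processes, and Bailey [4] studied the forward problem. Algoet [2], and Morvai, Yakowitz and Györfi [26], gave backward estimates of the conditional distribution of a real-valued process that converge weakly wp1. Convergence in mean is studied in [25]. Shifting the backward estimates forward and applying Breiman's ergodic theorem gives (1) for bounded continuous $g$; see [3].

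Later work treats one target or one loss at a time. Unbounded processes are considered in [16], and by Morvai and Weiss [24], who estimate the conditional mean of every $L^p$ process, $p>1$. Hanneke [18] treats a given bounded separable metric loss. Dębowski [10] estimates conditional densities with respect to a reference measure fixed in advance. In learning theory, a forecast that serves many losses is called an omnipredictor [15]. To our knowledge, no scheme has been shown to satisfy (1) for all Borel targets and all ergodic processes.

Our scheme is made of familiar parts: contexts of slowly growing length [13], averaging within the bins defined by other forecasts [14], and the Widrow-Hoff update, whose regret is analyzed in [7]. The combination is linear in the target, and it gives each observation total weight at most one over all time. The second property is a pathwise form of the domination condition in Stone's theorem [29] on i.i.d. regression. Blanchard [5] uses a related cap on the reuse of samples in noiseless learning.

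### 1.1 Overview

Section 2 collects preliminary facts and Section 3 defines the weights. Section 4 treats general processes. Section 5 contains the main positive result, a conditional ergodic theorem with universal weights (Theorem 2), and its application to decision problems. Section 6 classifies the distances in which $P_t$ can be learned (Theorem 3). Section 7 contains the main negative result: the backward analog of (1) is unattainable (Theorem 4), although it can be attained when conditional densities exist (Theorem 5). In particular, the customary passage from backward to forward estimates cannot yield Theorem 2. Longer proofs are given in Section 8.

## 2 Preliminary Results

For a sequence $a_1,a_2,\ldots$ write

$$\mathsf M[a_t]=\limsup_{n\to\infty}\frac1n\sum_{t=1}^na_t .$$

Fix finite Borel partitions $\pi_0=\{\mathbb R\},\pi_1,\pi_2,\ldots$ of $\mathbb R$, each refining the last, that generate the Borel sets. Let $[x]_k$ be the cell of $\pi_k$ containing $x$, and let $\mathcal A$ be the countable field $\bigcup_k\sigma(\pi_k)$.

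We use three known results. The first is the Azuma-Hoeffding inequality (see [8]). The second can be found in [12, 22].

**Lemma A** *If $D_1,D_2,\ldots$ are martingale differences with $|D_t|\le c$, then $P\{|\sum_{t\le n}D_t|\ge n\epsilon\}\le2e^{-n\epsilon^2/2c^2}$. In particular $n^{-1}\sum_{t\le n}D_t\to0$ wp1.*

**Lemma B** *Let $f$ be an integrable random element of a separable Banach space.*

*(a) If $\mathcal G_r\uparrow\mathcal G$, then $E[f\mid\mathcal G_r]\to E[f\mid\mathcal G]$ in norm wp1. If also $E\|f\|^p<\infty$ with $p>1$, then $E\sup_r\|E[f\mid\mathcal G_r]\|^p<\infty$.*

*(b) If $T$ is measure preserving and ergodic, then $n^{-1}\sum_{t\le n}f\circ T^t\to Ef$ in norm wp1.*

**Lemma C** *For bounded $g$, a scheme $F$ is Cesaro optimal for $(\mathbf X,g)$ under squared loss if and only if $\mathsf M[(F(X^{t-1})-P_tg)^2]=0$ wp1.*

Lemma C follows from Theorem 3 of [27] and the Cauchy-Schwarz inequality. It shows that $Q$ is setwise optimal exactly when $Qg$ is Cesaro optimal under squared loss for every bounded $g$.

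**Lemma 1** *Let $(\mathcal F_t)$ be a filtration and $h\ge0$ an integer. Let $y_t\in[0,1]$ be $\mathcal F_{t+h}$-measurable, let $U_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, and put $b_t=E[y_t\mid\mathcal F_{t-1}]$. Then*

$$\frac1n\sum_{t=1}^n\big[(y_t-U_t)^2-(y_t-b_t)^2-(U_t-b_t)^2\big]\to0\quad wp1.$$

**Proof:** The summand equals $2(y_t-b_t)(b_t-U_t)$. Along each residue class modulo $h+1$ these are bounded martingale differences, so Lemma A applies. ∎

## 3 A Linear Forecasting Scheme

**Definition:** A *context system* is a sequence of measurable maps $S_0,S_1,\ldots$ on $\mathbb R^*$, each taking finitely many values, such that $S_0$ is constant and $S_k$ is a function of $S_{k+1}$.

Divide time into blocks $I_j=\{2^j,\ldots,2^{j+1}-1\}$, $j\ge0$. Put $\gamma_j=1/(j+2)$, and let $k(j)$ be the largest $k\le j$ for which $S_k$ takes at most $2^{j/2}$ values. Then $k(j)\to\infty$.

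Given $x_1,x_2,\ldots$, say that times $s$ and $t$ *match* if they lie in the same block $I_j$ and $S_{k(j)}(x^{s-1})=S_{k(j)}(x^{t-1})$. For $t\in I_j$ and $s<t$ define

$$w_{ts}=\gamma_j(1-\gamma_j)^{i-1}\quad\text{if $s$ is the $i$'th most recent earlier time matching $t$},$$

and put $w_{ts}=0$ otherwise. These weights depend only on $x^{t-1}$. Let $r_t=1-\sum_sw_{ts}\in[0,1]$. The forecasting scheme of the context system is

$$Q(x^{t-1})=\sum_{s<t}w_{ts}\,\delta_{x_s}+r_t\,\delta_0.\tag{2}$$

For any sequence $y=(y_s)$, write $(Wy)_t=\sum_{s<t}w_{ts}y_s$.

**Lemma 2** *The following hold for every sequence $x_1,x_2,\ldots$.*

*(a) $\mathsf M[r_t]=0$.*

*(b) If $y$ takes values in a normed space and $p\ge1$, then $\sum_{t\le n}\|(Wy)_t\|^p\le\sum_{t\le n}\|y_t\|^p$ for all $n$.*

*(c) If $y_t\in[0,1]$, and $\varphi_t=\varphi(S_k(x^{t-1}))$ for some $k$ and some $[0,1]$-valued function $\varphi$, then*

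$$\mathsf M\big[(y_t-(Wy)_t)^2-(y_t-\varphi_t)^2\big]\le0.$$

**Proof:** Matching divides $I_j$ into at most $2^{j/2}$ classes. Along a class, $r_t$ takes the values $1,1-\gamma_j,(1-\gamma_j)^2,\ldots$. Hence $\sum_{t\in I_j}r_t\le(j+2)2^{j/2}$, which gives (a).

For each $i$, a time $s$ is the $i$'th most recent match of at most one $t$. Thus $\sum_tw_{ts}\le1$. By convexity $\|(Wy)_t\|^p\le\sum_sw_{ts}\|y_s\|^p$, and summing over $t$ gives (b).

For (c), take a class in a block with $k(j)\ge k$. On this class $\varphi_t$ equals a constant $c$. Number its times $1,2,\ldots$, and write $v_i$ for the corresponding values of $Wy$ and $\gamma$ for $\gamma_j$. Then $v_1=0$ and $v_{i+1}=v_i+\gamma(y_i-v_i)$. Therefore

$$(y_i-v_i)^2-(y_i-c)^2\le-2(y_i-v_i)(v_i-c)\le\frac{(v_i-c)^2-(v_{i+1}-c)^2}{\gamma}+\gamma .$$

The sum over the first $N$ times of the class is at most $1/\gamma+\gamma N$. Any initial segment of $I_j$ thus contributes at most $(j+2)2^{j/2}+2^j/(j+2)$. These bounds sum to $o(n)$ over $j\le\log_2n$, and the blocks with $k(j)<k$ contribute $O(1)$. ∎

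## 4 Setwise Optimality for General Processes

Consider the following condition on a process, introduced by Hanneke [17] in the study of supervised learning.

(A) $E\,\mathsf M[I\{X_t\in B_k\}]\to0$ whenever $B_k$ are Borel sets decreasing to $\emptyset$.

Ergodic processes satisfy (A). By Lemma A, so does any process whose conditional distributions are all bounded by one finite measure.

**Theorem 1** *Let $\mathcal X$ be a family of processes satisfying (A). Under squared loss, the following are equivalent.*

*(i) For each $A\in\mathcal A$, some prediction scheme is Cesaro optimal for $(\mathbf X,I_A)$ for all $\mathbf X\in\mathcal X$.*

*(ii) For each bounded Borel $g$, some prediction scheme is Cesaro optimal for $(\mathbf X,g)$ for all $\mathbf X\in\mathcal X$.*

*(iii) Some forecasting scheme is setwise optimal for all $\mathbf X\in\mathcal X$.*

**Proof:** By Lemma C, (iii) implies (ii), and (ii) contains (i). Assume (i). Enumerate $\mathcal A$ as $A_1,A_2,\ldots$, and let $F^i$ be the scheme for $A_i$. By Lemma C we may clip $F^i$ to $[0,1]$. Let $Q$ be the scheme (2) for the contexts

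$$S_k=(\lfloor2^kF^1\rfloor,\ldots,\lfloor2^kF^k\rfloor).$$

Fix $\mathbf X\in\mathcal X$ and $k\ge i$. Put $y_t=I\{X_t\in A_i\}$ and $\varphi_t=2^{-k}\lfloor2^kF^i(X^{t-1})\rfloor$. Lemma 2(c), two applications of Lemma 1 with $h=0$, and Lemma C give

$$\mathsf M[((Wy)_t-P_t(A_i))^2]\le\mathsf M[(\varphi_t-P_t(A_i))^2]\le4^{-k}\quad\text{wp1}.$$

Let $k\to\infty$. By Lemma 2(a) and linearity, (1) holds for every $\mathcal A$-simple function.

For bounded Borel $u$, define the seminorm $\|u\|_{\mathbf X}=E\,\mathsf M[|u(X_t)|]$. By (A), the sets whose indicators can be approximated in this seminorm by indicators from $\mathcal A$ form a monotone class. They therefore include all Borel sets, and the $\mathcal A$-simple functions are dense among the bounded Borel functions. Lemmas 2 and A show that, wp1,

$$\mathsf M[|Q_tu|]\le\mathsf M[|u(X_t)|],\qquad\mathsf M[|P_tu|]\le\mathsf M[P_t|u|]=\mathsf M[|u(X_t)|].$$

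Hence $E\,\mathsf M[|Q_tg-P_tg|]\le2\|g-g'\|_{\mathbf X}$ for every $\mathcal A$-simple $g'$. The right side can be made arbitrarily small. ∎

The passage from (ii) to (iii) exchanges two quantifiers. The next result, proved in Section 8.1, shows that some hypothesis is needed for this.

**Proposition 1** *There is a family of integer-valued processes with independent terms that satisfies (ii) but not (iii).*

## 5 Simultaneous Prediction of Ergodic Processes

From now on an ergodic process is realized as the coordinate process on $\Omega=\mathbb R^{\mathbb Z}$, with left shift $T$. Let $\mu$ be the law of $X_0$, let $\nu_t$ be the conditional law of $X_t$ given $X_{-\infty}^{t-1}$, and put $\nu=\nu_0$. We use the contexts

$$S_k(x^{t-1})=([x_{t-1}]_k,\ldots,[x_{t-k}]_k),$$

in which $x_s$ is read as $0$ for $s\le0$. Let $w_{ts}$ be their weights, computed from $X_1,\ldots,X_{t-1}$, and let $Q^*$ be the scheme (2).

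### 5.1 A Conditional Ergodic Theorem

Birkhoff's theorem says that one system of weights recovers the expectation of every integrable function. The next theorem does the same for conditional expectation given the past.

**Theorem 2** *Let $\mathbf X$ be ergodic and $1\le p<\infty$. Let $f$ be a measurable function from $\Omega$ to a separable Banach space, with $E\|f\|^p<\infty$. Then*

$$\frac1n\sum_{t=1}^n\Big\|\sum_{s<t}w_{ts}\,f\circ T^s-E[f\circ T^t\mid X_{-\infty}^{t-1}]\Big\|^p\to0\quad wp1.\tag{3}$$

*If $p>1$, the same holds with $X^{t-1}$ in place of $X_{-\infty}^{t-1}$. In particular, for every Borel $g$ with values in such a space and $E\|g(X_0)\|^p<\infty$, $p>1$,*

$$\frac1n\sum_{t=1}^n\|Q_t^*g-P_tg\|^p\to0\quad wp1,\tag{4}$$

*and $Q^*$ is setwise optimal for every ergodic process.*

**Proof:** Put $y_t=f\circ T^t$, $b=E[f\mid X_{-\infty}^{-1}]$ and $b_t=b\circ T^t$.

Suppose first that $f$ is the indicator of an event determined by $X_{-h},\ldots,X_h$. Let $f_k$ be its conditional expectation given $[X_{-1}]_k,\ldots,[X_{-k}]_k$. Then $f_k\to b$ in $L^2$, and $f_k\circ T^t$ is a fixed function of $S_k(X^{t-1})$ for $t>k$. Lemma 2(c) and the ergodic theorem give, wp1,

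$$\mathsf M[(y_t-(Wy)_t)^2]\le\inf_kE(f-f_k)^2=E(f-b)^2=\lim_n\frac1n\sum_{t=1}^n(y_t-b_t)^2.\tag{5}$$

The variable $U_t=\sum_{s<t-h}w_{ts}y_s$ is a function of $X_{-\infty}^{t-1}$, and $|U_t-(Wy)_t|\le h\gamma_j$ on $I_j$. Thus (5) also holds with $U_t$ in place of $(Wy)_t$. Lemma 1 then gives $\mathsf M[(U_t-b_t)^2]=0$. All terms are bounded, so (3) follows for every $p$.

For general $f$, put $N(f)=\mathsf M[\|(Wy)_t-b_t\|^p]^{1/p}$. This is subadditive in $f$. By Lemma 2(b), the ergodic theorem and Jensen's inequality,

$$N(f)\le2\,(E\|f\|^p)^{1/p}\quad\text{wp1}.$$

By the first step, $N$ vanishes wp1 on finite linear combinations, with vector coefficients, of indicators of finite-dimensional events. These are dense in $L^p$, which proves (3).

Now let $p>1$ and $b^{(r)}=E[f\mid X_{-r}^{-1}]$, so that $E[y_t\mid X^{t-1}]=b^{(t-1)}\circ T^t$. For every $R$, the ergodic theorem gives

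$$\mathsf M[\|b^{(t-1)}-b\|^p\circ T^t]\le E\sup_{r\ge R}\|b^{(r)}-b\|^p\quad\text{wp1}.$$

The right side tends to zero by Lemma B(a) and dominated convergence. Finally, (4) is the case $f=g(X_0)$, since the term $r_tg(0)$ is negligible by Lemma 2(a). ∎

**Remark:** The single choice $g(x)=x$ in (4) recovers the theorem of Morvai and Weiss [24] for $1<p<\infty$. If $f$ is a bounded function of $X_0,\ldots,X_h$, the terms of $(Wy)_t$ not yet observed at time $t$ have vanishing total weight. The same weights therefore give consistent forecasts at every finite horizon.

### 5.2 Sequential Decisions

Let $\mathcal U$ be a compact metric space of actions. Let the loss $\ell(u,x)$ be continuous in $u$ and Borel in $x$. A strategy chooses $u_t\in\mathcal U$ as a measurable function of $X^{t-1}$. It is a *best response* to $Q^*$ if $u_t$ minimizes $Q_t^*\ell(u,\cdot)$ for each $t$.

**Proposition 2** *Let $\mathbf X$ be ergodic.*

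*(a) Suppose $E\sup_u|\ell(u,X_0)|<\infty$, and put $L^*=E\min_u\nu\,\ell(u,\cdot)$. Then wp1 the average loss of a best response converges to $L^*$, and that of any strategy has limit inferior at least $L^*$.*

*(b) Let $p>1$ and $E|g(X_0)|^p<\infty$. Then $u_t=\arg\min_{a\in\mathbb R}Q_t^*|g-a|^p$ is Cesaro optimal for $(\mathbf X,g)$ under the $p$'th power loss.*

**Proof:** For (a), regard $G(x)=\ell(\cdot,x)$ as an element of the separable space $C(\mathcal U)$. For any strategy,

$$\frac1n\sum_{t=1}^n\big[G(X_t)(u_t)-(\nu_tG)(u_t)\big]\to0\quad\text{wp1}.$$

For bounded $G$ this is Lemma A. In general, replacing $G$ by a bounded $G'$ changes the averages by at most $2E\|G(X_0)-G'(X_0)\|$ in the limit, by the ergodic theorem. Relation (3) with $p=1$ gives $\mathsf M[\|Q_t^*G-\nu_tG\|]=0$. Consequently, wp1,

$$\frac1n\sum_{t=1}^n\big[\ell(u_t,X_t)-Q_t^*\ell(u_t,\cdot)\big]\to0,\qquad\frac1n\sum_{t=1}^n\min_uQ_t^*\ell(u,\cdot)\to L^*.\tag{6}$$

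Both claims in (a) follow. Part (b) is proved in Section 8.2. ∎

Thus one forecast yields the conclusion of Theorem 6 of [27] for all $p$ and all $g$ together.

## 6 Distances in Which the Conditional Distribution Can Be Learned

A scheme designed for a particular distance between distributions might be expected to succeed where $Q^*$ does not. We show that this never happens within a broad class of distances.

**Definition:** Let $d$ be a bounded Borel pseudometric on the probability measures on $\mathbb R$, and put $\rho(x,y)=d(\delta_x,\delta_y)$. Call $d$ *regular* if for each $\epsilon>0$ there is $\delta>0$ such that $d(P,P')\le\epsilon$ whenever $P$ and $P'$ have a coupling under which $\{\rho>\delta\}$ has probability at most $\delta$.

The Prokhorov, Hellinger, Kolmogorov and total variation distances are regular. So is $\sup_{g\in\mathcal G}|Pg-P'g|$, for any countable, uniformly bounded class $\mathcal G$ of Borel functions.

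**Theorem 3** *For a regular distance $d$, the following are equivalent.*

*(i) Some forecasting scheme $Q$ satisfies $\mathsf M[d(Q_t,P_t)]=0$ wp1 for every ergodic process.*

*(ii) The scheme $Q^*$ does so.*

*(iii) The pseudometric space $(\mathbb R,\rho)$ is separable.*

We need processes that are deterministic, but whose next value cannot be guessed exactly. The use of random singular supports is in the spirit of Devroye and Györfi [11].

Let $C\subset\mathbb R$ be a Cantor set and $e:\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}\to C$ a homeomorphism. Identify the 2-adic integers $\mathbb Z_2$ with their digit sequences, and let $z|k$ denote the first $k$ digits of $z$. Given a labeling $\xi$ of the finite binary words by bits, put

$$\phi_\xi(z)=e\big(z,(\xi(z|1),\xi(z|2),\ldots)\big),\qquad X_t=\phi_\xi(Z+t),\tag{7}$$

where $Z$ has Haar distribution. For fixed $\xi$, the map $\phi_\xi$ is continuous and injective, with compact range $C_\xi$. The process (7) is then ergodic, and $X_t$ is a function of $X_{t-1}$.

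**Lemma 3** *Let the labels be independent fair bits, independent of $Z$. Condition on $(X_t)_{t\in J}$, where $J$ is finite and nonempty. Then $X_s$ has a nonatomic conditional law for each $s\notin J$. Moreover, each real number other than the observed values has conditional probability zero of lying in $C_\xi$.*

**Proof:** The observations reveal $Z$ and the labels along the finitely many paths $Z+t$, $t\in J$. All other labels remain independent and fair. Any other path $z$ eventually leaves these paths, so $\phi_\xi(z)$ has a nonatomic conditional law. Both claims follow, since $e(z,w)$ lies in $C_\xi$ only if it equals $\phi_\xi(z)$. ∎

We also need the dichotomy of Kechris, Solecki and Todorcevic [21, Section 6]. We use it as Miller [23] does in his proof of Silver's theorem.

**Theorem A** *There is a graph $G_0$ on $\{0,1\}^{\mathbb N}$ with two properties. Every nonmeager Borel set contains both ends of an edge of $G_0$. For every Borel graph $G$ on a Polish space, either the space is a countable union of sets containing no edge of $G$, or some continuous map from $\{0,1\}^{\mathbb N}$ takes edges of $G_0$ to edges of $G$.*

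**Proof of Theorem 3:** Assume (iii). Fix $\epsilon$ and the corresponding $\delta$. Partition $\mathbb R$ into Borel sets $B_1,B_2,\ldots$ of $\rho$-diameter at most $\delta$, and put $\Delta_t=\sum_i|Q_t^*(B_i)-P_t(B_i)|$. Applying (4) to the $\ell^1$-valued function $(I_{B_i})_{i\ge1}$ gives $\mathsf M[\Delta_t]=0$.

The measures $Q_t^*$ and $P_t$ have a coupling under which both coordinates lie in the same $B_i$ with probability $1-\Delta_t/2$. Hence $d(Q_t^*,P_t)\le\epsilon$ outside a set of times of density zero. As $d$ is bounded, (ii) follows. Clearly (ii) implies (i).

Suppose that (iii) fails. Then for some $\epsilon>0$, the line is not a countable union of sets of $\rho$-diameter at most $2\epsilon$. Theorem A gives a continuous map $\psi$ taking edges of $G_0$ to pairs with $\rho>2\epsilon$. No section of the Borel relation

$$\{(a,b):\rho(\psi(a),\psi(b))\le\epsilon\}$$

contains an edge of $G_0$, so all its sections are meager. By the Kuratowski-Ulam theorem the relation is meager. By Mycielski's theorem there is a Cantor set in which no two distinct points are related (see [20, 8.41 and 19.1]). Its image is a Cantor set $C\subset\mathbb R$ whose distinct points are more than $\epsilon$ apart under $\rho$.

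Use this $C$ in (7), and let $Q$ be any scheme. At most one $y\in C$ has $d(Q_t,\delta_y)\le\epsilon/2$. By Lemma 3 and Fubini's theorem, for almost every $\xi$ we have $d(Q_t,\delta_{X_t})>\epsilon/2$ for all $t\ge2$ wp1. For fixed $\xi$ and $t\ge2$, $P_t=\delta_{X_t}$. Thus (i) fails. ∎

**Remark:** For the Kolmogorov distance, $\rho(x,y)=1$ whenever $x\ne y$. There is thus no universal Glivenko-Cantelli theorem for conditional distribution functions. It is restored if $\nu\ll\mu$ wp1, and it then holds for every countable Vapnik-Chervonenkis class $\mathcal C$. Indeed, by [1] the class is covered by finitely many brackets $B_i^-\subseteq B_i^+$ with $\mu(B_i^+\setminus B_i^-)\le\epsilon$. Applying (3) to these sets gives

$$\mathsf M\Big[\sup_{B\in\mathcal C}|Q_t^*(B)-\nu_t(B)|\Big]\le E\sup\{\nu(B):\mu(B)\le\epsilon\}\quad\text{wp1},$$

and the right side tends to zero with $\epsilon$.

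## 7 Estimation from the Infinite Past

A *backward estimate* is a sequence of probability measures $\hat P_n$, the $n$'th depending measurably on $X_{-n},\ldots,X_{-1}$. There are backward estimates that converge weakly to $\nu$ wp1 for every ergodic process [2, 26]. The construction of [26] also gives $\hat P_n(B)\to\nu(B)$ for any one Borel set $B$ named in advance, once $B$ is included in its partitions. Here, in contrast with Section 5, the quantifiers cannot be exchanged.

**Theorem 4** *(a) For every backward estimate there are an ergodic process and a compact set $B$ such that $\hat P_n(B)\not\to\nu(B)$ with positive probability.*

*(b) Let $\mathbf X$ be any ergodic process that is not periodic. Let $a_{n1},\ldots,a_{nn}$ be non-negative measurable functions of $X_{-\infty}^{-1}$ with sum at most one, possibly depending on the law of $\mathbf X$. Then for some indicator function $f$ on $\Omega$,*

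$$\sum_{i=1}^na_{ni}\,f\circ T^{-i}\not\to E[f\mid X_{-\infty}^{-1}]\quad\text{with positive probability}.$$

Part (b) says that (3) has no backward analog even for coin tossing. Both parts rest on the following proposition, proved in Section 8.3. For convolutions on the circle, divergence results of this kind are due to Bourgain [6] and Karagulyan [19]. Our weights depend on the point, so we use a different argument, based on the Hamming code.

**Proposition 3** *Let $V$ be an ergodic, measure preserving Borel map of a Polish probability space $(\mathcal Z,m)$. Suppose that $z,Vz,V^2z,\ldots$ are distinct for almost every $z$. Let $a_{ni}(z)\ge0$ be measurable with $\sum_{i=1}^na_{ni}\le1$, and put*

$$K_n(z,B)=\sum_{i=1}^na_{ni}(z)\,I\{V^iz\in B\}.$$

*Then there is an open set $O$ such that $K_n(z,O)\not\to I_O(z)$ on a set of positive measure.*

**Proof of Theorem 4:** For (b), let $\mathcal Z$ be the space of pasts and let $V$ delete the most recent coordinate. Ergodicity and non-periodicity make the points of almost every orbit distinct. Take $f=I_O(X_{-\infty}^{-1})$, which is its own conditional expectation.

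For (a), use the processes (7). By Lemma 3 and Fubini's theorem we can fix $\xi$ such that, wp1,

$$\hat P_n\big(C_\xi\setminus\{X_{-n},\ldots,X_{-1}\}\big)=0\quad\text{for all }n.$$

Apply Proposition 3 to $Vz=z-1$ on $\mathbb Z_2$, with $a_{ni}=\hat P_n(\{X_{-i}\})$. Then $\hat P_n(\phi_\xi(O))=K_n(Z,O)$, while $\nu(\phi_\xi(O))=I_O(Z)$. Convergence therefore fails for $\phi_\xi(O)$. Hence it fails for one of the compact sets $C_\xi$ and $C_\xi\setminus\phi_\xi(O)$. ∎

The obstruction in (a) disappears when the conditional distribution has a density, even if the dominating measure is unknown.

**Theorem 5** *There is a backward estimate such that $\hat P_ng\to\nu g$ wp1 for every bounded Borel $g$ and every ergodic process with $\nu\ll\mu$ wp1.*

The proof is in Section 8.4. The hypothesis holds whenever $\nu$ is wp1 absolutely continuous with respect to some fixed $\sigma$-finite measure. We do not know which larger families of ergodic processes admit such an estimate.

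## 8 Additional Derivations

### 8.1 Proof of Proposition 1

Identify $I_j$ with the vector space $\mathbb F_2^j$, and let $D_j$ be a set of size $8^j$. A member of the family is specified by giving, for each $j$, an affine function $c_j:I_j\to\mathbb F_2$ and an arbitrary function $h_j:D_j\to\mathbb F_2$. For $t\in I_j$ put

$$X_t=(j,\;U_t,\;h_j(U_t)+c_j(t)),$$

where the $U_t$ are independent and uniform on $D_j$. Code these triples by integers.

Fix a target $g$, which we may take to have values in $[0,1]$. On $I_j$, the number $P_tg$ depends on $t$ only through $c_j(t)$. It is therefore within $2^{-j}$ of one of the sequences $t\mapsto\alpha_{c(t)}$, where $c$ is affine and $\alpha_0,\alpha_1\in[0,1]$ are multiples of $2^{-j}$. There are $N=2^{O(j)}$ such sequences. Exponential weighting has squared loss at most $2\ln N$ above the best of them [8, Section 3.3]. Restarted on each block, it has cumulative loss at most $O(\log^2n)$ above that of $P_tg$. Thus (ii) holds.

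Now fix a forecasting scheme $Q$, and choose all the $c_j$ and $h_j$ independently and uniformly. Let $H=\{(j,u,y):y\ne h_j(u)\}$. For the chosen process, $P_t(H)=c_j(t)\in\{0,1\}$ on $I_j$. Hence

$$|Q_t(H)-P_t(H)|=\int|I_H(x)-c_j(t)|\,Q_t(dx).\tag{8}$$

With probability at least $1-2^{-j}$, the $U_s$ with $s\in I_j$, $s<t$, are distinct. Condition on such a history $X^{t-1}$. The function $c_j$ is still uniform, since each of its observed values is masked by a separate value of $h_j$.

If $x=(j,U_s,y)$ for one of these $s$, then $I_H(x)$ equals $c_j(s)$ plus a known bit, and $c_j(s)$ is independent of $c_j(t)$. For every other $x$, the bit $I_H(x)$ is independent of $c_j$. The conditional expectation of (8) is therefore $1/2$.

By Fatou's lemma, $E\,\mathsf M[|Q_t(H)-P_t(H)|]\ge1/2$. So (1) fails for some member of the family and its set $H$. ∎

### 8.2 Proof of Proposition 2(b)

Fix an integer $c\ge1$. Let $g_c$ be $g$ clipped to $[-c,c]$, and let a bar denote the same clipping of an action. Put $\epsilon_c=\|g-g_{c/2}\|_{L^p(\mu)}$, so that $\|g-g_c\|_{L^p(\mu)}\le\epsilon_c\to0$. Part (a) applies to the loss $|g_c(x)-u|^p$ on $[-c,c]$. Let $L_c^*$ be its optimal value and $v_t$ a best response.

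Clipping reduces distances. For any prediction scheme with predictions $F_t$, therefore,

$$\liminf_nL_n^g(F)\ge\liminf_n\frac1n\sum_{t=1}^n|g_c(X_t)-\bar F_t|^p\ge L_c^*\quad\text{wp1}.\tag{9}$$

Comparing $u_t$ with the action $0$ gives

$$|u_t|\le2\|g\|_{L^p(Q_t^*)}\le c+2\|g-g_{c/2}\|_{L^p(Q_t^*)}.$$

By Lemma 2 and the ergodic theorem, $\mathsf M[|u_t-\bar u_t|^p]^{1/p}\le2\epsilon_c$. Next, (6), the definition of $u_t$ and Minkowski's inequality give

$$\begin{aligned}\mathsf M[|g_c(X_t)-\bar u_t|^p]&=\mathsf M[Q_t^*|g_c-\bar u_t|^p]\le\mathsf M[Q_t^*|g-u_t|^p]\\&\le\mathsf M[Q_t^*|g-v_t|^p]\le\big((L_c^*)^{1/p}+\epsilon_c\big)^p.\end{aligned}$$

Thus $\mathsf M[|g(X_t)-u_t|^p]^{1/p}\le(L_c^*)^{1/p}+4\epsilon_c<\infty$ wp1. Combine this with (9) and let $c\to\infty$. ∎

### 8.3 Proof of Proposition 3

Suppose that $K_n(\cdot,O)\to I_O$ almost everywhere for every open $O$. Taking $O=\mathcal Z$ and passing to complements gives the same for closed sets. By regularity of $m$, it then holds for all Borel sets.

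Let $\kappa_n$ be the measure $a_{ni}(z)\,m(dz)$ on pairs $(z,i)$, and write $z'=V^iz$. For every measurable $\zeta$ with finitely many values, bounded convergence gives

$$\kappa_n\{\zeta(z')=\zeta(z)\}\to1.\tag{10}$$

For fixed $i_0$, we can choose $\zeta$ so that $m\{\zeta(V^{i_0}z)=\zeta(z)\}$ is as small as we wish. Hence (10) forces $\kappa_n\{i=i_0\}\to0$. It follows that, for every almost everywhere finite $\theta$,

$$\kappa_n\{i\le\theta(z)\}\to0.\tag{11}$$

*Step 1: labels that change one at a time.* Fix $r\ge2$, and put $N=2^r-1$ and $\eta=1/(4(N+1))$. We construct integers $r=n_0<n_1<\cdots<n_N$ and finite-valued functions $\zeta_1,\ldots,\zeta_N$ such that the sets

$$\Gamma_k=\{(z,i):\zeta_k(z')\ne\zeta_k(z)\text{ and }\zeta_l(z')=\zeta_l(z)\text{ for all }l\ne k\}$$

satisfy

$$\kappa_{n_k}(\Gamma_k)\ge3/4.\tag{12}$$

At stage $k$, choose a set $D$ with $0<m(D)\le\eta/n_{k-1}$. This is possible because an atom of $m$ would be a periodic point. Let

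$$\theta(z)=\min\{i\ge0:V^iz\in D\},\qquad\psi(z)=V^{\theta(z)}z.$$

By ergodicity $\theta$ is finite almost everywhere. As orbit points are distinct, $\psi(V^iz)=\psi(z)$ exactly when $i\le\theta(z)$. By (10) and (11), choose $n_k>n_{k-1}$ with

$$\kappa_{n_k}\{\psi(z')\ne\psi(z)\text{ and }\zeta_l(z')=\zeta_l(z)\text{ for all }l<k\}\ge1-\eta.$$

Then let $\zeta_k(z)$ be the cell containing $\psi(z)$ in a finite partition so fine that

$$\kappa_{n_k}\{\psi(z')\ne\psi(z),\ \zeta_k(z')=\zeta_k(z)\}\le\eta.$$

For $l<k$, the measure $\kappa_{n_l}$ charges only lags $i\le n_{k-1}$. Therefore

$$\kappa_{n_l}\{\zeta_k(z')\ne\zeta_k(z)\}\le m\{\theta<n_{k-1}\}\le\eta.$$

When all stages are complete, the last three displays give $\kappa_{n_k}(\Gamma_k)\ge1-(N+1)\eta$, which is (12).

*Step 2: a small set that is often charged.* Let $v_1,\ldots,v_N$ be the nonzero vectors of $\mathbb F_2^r$. Choose an independent fair bit $\chi_k(c)$ for each $k$ and each value $c$ of $\zeta_k$. Put

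$$\sigma(z)=\sum_{k=1}^N\chi_k(\zeta_k(z))\,v_k,\qquad H=\{z:\sigma(z)=0\}.$$

For each $z$, the vector $\sigma(z)$ is uniform on $\mathbb F_2^r$. Thus $m(H)$ has expectation $2^{-r}$.

Let $(z,i)\in\Gamma_k$ and suppose $\sigma(z)=v_k$. Then $z'\in H$ exactly when $\chi_k(\zeta_k(z'))\ne\chi_k(\zeta_k(z))$. The bit $\chi_k(\zeta_k(z'))$ does not enter $\sigma(z)$. So the event $\{\sigma(z)=v_k,\ z'\in H\}$ has probability $2^{-r-1}$. Now

$$\Phi:=\int\max_kK_{n_k}(z,H)\,dm\ \ge\ \sum_{k=1}^N\int I\{\sigma(z)=v_k\}\,K_{n_k}(z,H)\,dm.$$

By (12), the expectation of $\Phi$ is at least $N2^{-r-1}\cdot3/4\ge9/32$. Some choice of bits therefore has $\Phi\ge1/4+2^rm(H)/32$. Since $\Phi\le1$, the resulting set $H_r$ satisfies

$$m(H_r)\le24\cdot2^{-r},\qquad\int\sup_{n\ge r}K_n(z,H_r)\,dm\ge\frac14.$$

*Step 3.* The set $B=\bigcup_{r\ge8}H_r$ has measure at most $3/16$. By bounded convergence, $\int\limsup_nK_n(z,B)\,dm\ge1/4$. This contradicts $K_n(\cdot,B)\to I_B$. ∎

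### 8.4 Proof of Theorem 5

We use the recurrence times of [26] to estimate the probabilities of cells. We then spread the mass of each cell over all the observations that lie in it.

Put $\lambda_0=1$. For $j\ge1$, let $\tau_j$ be the least $i\ge1$ such that $[X_{-s-i}]_j=[X_{-s}]_j$ for $1\le s\le\lambda_{j-1}$, and put $\lambda_j=\lambda_{j-1}+\tau_j$. These times are finite wp1 by Poincaré recurrence. Define

$$R_J=\frac1J\sum_{j=J+1}^{2J}\delta_{X_{-\tau_j}},\qquad\mu_n=\frac1n\sum_{i=1}^n\delta_{X_{-i}}.$$

Let $q(J)$ be the largest $k\le J$ with $|\pi_k|\le J^{1/4}$. Given $X_{-n}^{-1}$, let $J=J(n)$ be the largest positive integer with $\lambda_{2J}\le n$, and set

$$\hat P_n=\sum_{A\in\pi_{q(J)}}R_J(A)\,\mu_n(\,\cdot\mid A).$$

This is well defined, since $R_J(A)>0$ implies $\mu_n(A)>0$. If there is no such $J$, put $\hat P_n=\delta_0$. Note that $J(n)\le n$, and that $J(n)\to\infty$ wp1. For a signed measure $\alpha$, write $\|\alpha\|_k=\sum_{A\in\pi_k}|\alpha(A)|$. We claim that, wp1,

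$$\|R_J-\nu\|_{q(J)}\to0\quad\text{and}\quad\|\mu_n-\mu\|_{q(n)}\to0.\tag{13}$$

Let $\mathcal G_j$ be generated by $\lambda_{j-1}$ and the cells $[X_{-s}]_j$, $1\le s\le\lambda_{j-1}$. These sigma fields increase to $\sigma(X_{-\infty}^{-1})$. The event $\{\lambda_{j-1}=l\}$ is determined by $[X_{-1}]_j,\ldots,[X_{-l}]_j$. Hence each atom $D$ of $\mathcal G_j$ is a cylinder, and on it $\tau_j$ is the first return time to $D$ under $T^{-1}$. The first return map preserves $P(\cdot\mid D)$. So, as in [26], $X_{-\tau_j}$ and $X_0$ have the same conditional law $\nu^{(j)}$ given $\mathcal G_j$.

For $A\in\pi_k$ and $j\ge k$, the event $\{X_{-\tau_j}\in A\}$ belongs to $\mathcal G_{j+1}$. Thus the variables $I\{X_{-\tau_j}\in A\}-\nu^{(j)}(A)$ are martingale differences. Apply Lemma A with $\epsilon=J^{-1/3}$ to each cell of $\pi_{q(J)}$. The Borel-Cantelli lemma gives

$$\Big\|R_J-\frac1J\sum_{j=J+1}^{2J}\nu^{(j)}\Big\|_{q(J)}\to0\quad\text{wp1}.$$

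Lemma B(a), applied to the $L^1(\mu)$-valued variable $d\nu/d\mu$, shows that $\nu^{(j)}\to\nu$ in total variation wp1. This proves the first half of (13).

The same use of Lemma A gives $\|\mu_n-n^{-1}\sum_{i\le n}\nu_{-i}\|_{q(n)}\to0$ wp1. By Lemma B(b), $n^{-1}\sum_{i\le n}\nu_{-i}\to\mu$ in total variation wp1. This proves the second half.

Now let $|g|\le1$. Fix a sample point at which $\nu\ll\mu$, $J(n)\to\infty$, (13) holds, and $\mu_n(gI_A)\to\mu(gI_A)$ for all $A\in\mathcal A$. Given $\epsilon>0$, choose an $\mathcal A$-simple function $u$ within $\epsilon$ of $d\nu/d\mu$ in $L^1(\mu)$. For large $n$, the function $u$ is constant on the cells of $\pi_{q(J)}$. Hence

$$\begin{aligned}|\hat P_ng-\mu_n(ug)|&\le\sum_{A\in\pi_{q(J)}}|R_J(A)-\mu_n(uI_A)|\\&\le\|R_J-\nu\|_{q(J)}+\epsilon+\|u\|_\infty\|\mu_n-\mu\|_{q(n)}.\end{aligned}$$

Also $\mu_n(ug)\to\mu(ug)$, and $|\mu(ug)-\nu g|\le\epsilon$. Therefore $\limsup_n|\hat P_ng-\nu g|\le2\epsilon$, and $\epsilon$ was arbitrary. ∎
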